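# Convex Principal Loops and Surfaces of the Spherical Normal Distribution

Claude

*Autonomous unpublished manuscript*

For a spherical distribution, the centered sphere of radius $\mathcal E\|\mathbf X\|$ is a steady state of the self-consistency algorithm. We ask whether there are other convex steady states. For the spherical normal distribution in any dimension $p\ge2$, we show that a self-consistent $C^4$ hypersurface bounding a convex set must be this sphere, a round cylinder, a symmetric pair of parallel hyperplanes, or a hyperplane through the mean. Neither symmetry nor strict convexity is assumed. In particular, the spherical bivariate normal distribution has exactly one convex $C^4$ principal loop. Spherical symmetry alone does not give uniqueness: the $p$-variate $t$ distribution with $p+1$ degrees of freedom has a self-consistent sphere about every center.

**Key Words:** Conditional expectation; Inscribed radius; Maximum principle; Principal curves; Principal loops; Self-consistency algorithm; Spherical distributions.

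## 1. INTRODUCTION

Let $\mathbf X$ be a $p$-variate random vector with a density and finite second moments. Given a nonempty closed set $S\subset\Re^p$, let $\mathbf Y$ be the point of $S$ nearest to $\mathbf X$, which is almost surely unique. The set $S$ is *self-consistent* for $\mathbf X$ if

$$\mathcal E[\mathbf X|\mathbf Y]=\mathbf Y\quad\text{a.s.}\tag{1.1}$$

This is the defining property of the principal curves and surfaces of Hastie and Stuetzle (1989), hereafter HS. The self-consistency algorithm of Tarpey (1999) looks for such sets by repeatedly replacing $S$ with the support of $\mathcal E[\mathbf X|\mathbf Y]$. A closed curve satisfying (1.1) is called a *principal loop*.

Tarpey (1999, sec. 6) started the algorithm from a circle and from an ellipse, for a nonspherical bivariate normal distribution, and observed that the two runs seemed to approach the same loop. The agreement has a simple cause. Write $\mathbf X=R\,\Psi^{1/2}\mathbf U$, with $\Psi$ the covariance matrix and $\mathbf U$ uniform on the unit circle and independent of $R$. Projecting $\mathbf X$ onto a centered circle amounts to observing $\mathbf U$. The first iterate is therefore the ellipse traced by $\mathcal E[R]\Psi^{1/2}\mathbf U$, which is the initial set of the other run. So the experiment leaves open whether different convex loops can be steady states for one distribution.

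The question is already nontrivial for the spherical normal distribution. The centered circle or sphere of radius $\mathcal E\|\mathbf X\|$ is self-consistent for every spherical distribution (HS; Tarpey and Flury 1996), and Einbeck and Meintanis (2017) based a test of sphericity on this fact. We know of no earlier converse. Duchamp and Stuetzle (1993) derived a differential equation for planar principal curves and found noncircular solutions for uniform distributions on annuli. Beinert, Bërdëllima, Gräf, and Steidl (2021) extended the equation to curves in $\Re^p$. For a loop and a distribution with full support, however, the equation is not local. The points projecting onto a given point of a convex loop form a ray, and the end of that ray depends on distant parts of the loop.

We determine all convex $C^4$ self-consistent hypersurfaces of the spherical normal distribution. The answer parallels the classification of convex self-shrinkers of mean curvature flow (Abresch and Langer 1986; Huisken 1990; Colding and Minicozzi 2012), although the equation is different. From that subject we borrow the two-point maximum principle for inscribed balls of Andrews (2012) and Andrews, Langford, and McCoy (2013), with refinements like those of Brendle (2015) and Andrews and Langford (2016). Their theorems concern local, homogeneous functions of curvature and do not cover (1.1). The main additional ingredients here are two moment inequalities for the distribution of $\mathbf X$ along a normal ray.

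Section 2 states the classification and gives a counterexample for a $t$ distribution. Section 3 introduces the distributions along normal rays, and Section 4 proves the two inequalities. The maximum principle is established in Section 5 and applied in Section 6. Section 7 discusses what remains open.

## 2. CONVEX STEADY STATES

By a *convex surface* we mean a $C^4$ hypersurface $S$ that is the boundary of a closed convex set $K\subsetneq\Re^p$ with nonempty interior. For $m\ge0$, let

$$c_m=\sqrt2\,\frac{\Gamma((m+2)/2)}{\Gamma((m+1)/2)}$$

be the mean of the chi distribution with $m+1$ degrees of freedom.

**Theorem 1.** *Let $\mathbf X\sim N_p(\mathbf 0,\mathbf I)$, $p\ge2$. A convex surface of class $C^4$ is self-consistent for $\mathbf X$ if and only if it is a hyperplane through the origin or has the form*

$$\{\mathbf x:\|\Pi\mathbf x\|=c_{q-1}\},$$

*where $\Pi$ is an orthogonal projection of rank $q$, $1\le q\le p$. The only compact one is the sphere $\|\mathbf x\|=\mathcal E\|\mathbf X\|$.*

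The listed sets are self-consistent because $\|\Pi\mathbf X\|$, $\Pi\mathbf X/\|\Pi\mathbf X\|$, and $\mathbf X-\Pi\mathbf X$ are independent. The converse is proved in Section 6. It has the following consequence for the algorithm.

**Corollary 1.** *Run the self-consistency algorithm for $N_p(\mathbf 0,\mathbf I)$, $p\ge 2$, from any nonempty closed set. If a subsequence of the iterates converges in Hausdorff distance to a compact convex $C^4$ surface $S$, then $S$ is the sphere $\|\mathbf x\|=\mathcal E\|\mathbf X\|$.*

**Proof:** Let $\mathbf Y_j$ be the projection of $\mathbf X$ onto the $j$th iterate, and let $\tilde{\mathbf Y}_j=\mathcal E[\mathbf X|\mathbf Y_j]$. As in Tarpey (1999, proposition 1),

$$\mathcal E\|\mathbf X-\mathbf Y_{j+1}\|^2\le\mathcal E\|\mathbf X-\tilde{\mathbf Y}_j\|^2=\mathcal E\|\mathbf X-\mathbf Y_j\|^2-\mathcal E\|\tilde{\mathbf Y}_j-\mathbf Y_j\|^2 .$$

Hence $\mathcal E\|\tilde{\mathbf Y}_j-\mathbf Y_j\|^2\to0$, and so $\mathcal E[(\mathbf X-\mathbf Y_j)g(\mathbf Y_j)]\to\mathbf 0$ for every bounded continuous $g$. Along the subsequence, $\mathbf Y_j$ converges boundedly and almost surely to the projection $\mathbf Y$ onto $S$. Thus (1.1) holds and Theorem 1 applies. □

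The next example shows that the theorem cannot follow from spherical symmetry alone.

**Example 1.** Let $\mathbf X$ have density proportional to $(1+\|\mathbf x\|^2)^{-p-1/2}$, $p\ge2$. Up to scale, this is the $t$ distribution with $p+1$ degrees of freedom. For *every* $\mathbf a\in\Re^p$, the sphere with center $\mathbf a$ and radius $\lambda=(1+\|\mathbf a\|^2)^{1/2}$ is self-consistent.

To see this, let $\mathbf N$ be a unit vector and put $\beta=\mathbf a\cdot\mathbf N/\lambda$. The points projecting onto $\mathbf a+\lambda\mathbf N$ are $\mathbf x=\mathbf a+\lambda s\mathbf N$, $s>0$, and for these $1+\|\mathbf x\|^2=\lambda^2(1+2\beta s+s^2)$. The conditional mean of $s$ is $I_p/I_{p-1}$, where

$$I_j=\int_0^\infty s^j(1+2\beta s+s^2)^{-p-1/2}\,ds .$$

The substitution $s\mapsto1/s$ gives $I_j=I_{2p-1-j}$, so this mean is 1.

## 3. DISTRIBUTIONS ALONG NORMAL RAYS

From now on $\mathbf X\sim N_p(\mathbf 0,\mathbf I)$, and $S=\partial K$ is a convex surface other than a hyperplane. At $\mathbf y\in S$, let $\mathbf N$ be the outward unit normal and $A=d\mathbf N$ the shape operator, with eigenvalues $\kappa_1,\dots,\kappa_{p-1}\ge0$. Let $r$ be the radius of the largest ball in $K$ that touches $S$ at $\mathbf y$. It is finite because $K$ is not a half-space. Put

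$$h=\mathbf y\cdot\mathbf N,\qquad\tau=h-r,\qquad\omega_i=1-r\kappa_i\in[0,1].$$

We have $1/r=\sup_{\tilde{\mathbf y}\ne\mathbf y}2(\mathbf y-\tilde{\mathbf y})\cdot\mathbf N/\|\mathbf y-\tilde{\mathbf y}\|^2$, where $\tilde{\mathbf y}$ ranges over $S$. The limits of this quotient as the two points merge are the normal curvatures. For compact $S$ it follows that $r$ is positive and continuous. It also follows that, at each point, either some $\omega_i=0$ or the ball touches $S$ at a second point (see Andrews et al. 2013, sec. 3).

Apart from its endpoint, the domain of attraction of $\mathbf y$ is the ray $\{\mathbf y+t\mathbf N:t>-r\}$. These rays cover almost all of $\Re^p$, and the map $(\mathbf y,t)\mapsto\mathbf y+t\mathbf N$ has Jacobian $\det(\mathbf I+tA)$. Hence, given $\mathbf Y=\mathbf y$, the distance $s=t+r$ from the endpoint has density

$$\pi(s)\propto\prod_i(\omega_i+\kappa_is)\,e^{-\tau s-s^2/2},\qquad s>0.\tag{3.1}$$

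Self-consistency says that the mean of (3.1) equals $r$ for almost every $\mathbf y$. If $S$ is compact, this holds for every $\mathbf y$ by continuity.

It is convenient to study a slightly larger family. A *ray distribution* has density

$$\pi(s)\propto s^m\prod_i(1+k_is)\,e^{-\tau s-s^2/2},\qquad s>0,\tag{3.2}$$

with real $m\ge0$, finitely many $k_i\ge0$, and real *tilt* $\tau$. In (3.1), $m$ counts the vanishing $\omega_i$, and $k_i=\kappa_i/\omega_i$ for the other indices.

For any ray distribution we write $r$, $v$, and $\gamma$ for the mean, variance, and third central moment, and we put $h=r+\tau$. On a self-consistent surface this agrees with the earlier notation. As functions of $\tau$, $r'=-v$ and $v'=-\gamma$, and $r$ decreases from $\infty$ to 0. Define

$$f_i(s)=\frac{s}{1+k_is},\qquad g=m+\sum_ik_if_i,\qquad B=\operatorname{cov}(s,g).$$

Since $g$ is nondecreasing, $B\ge0$. Integrating $(s\pi)'$ over $(0,\infty)$, and then differentiating in $\tau$, gives

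$$v+rh=1+\mathcal Eg,\qquad B=\gamma+v(r+h)-r.\tag{3.3}$$

The ray distribution with no factors $1+k_is$ will be called the *model of order $m$*. It has $B=0$. Denote its mean and variance by $r_m(\tau)$ and $v_m(\tau)$. Then $r_m(0)=c_m$, and we put $\theta_m=v_m(0)$.

Multiplying a density by an increasing function raises the mean. So every ray distribution has $r\ge r_0(\tau)$. Also $r_m(\tau)$ increases continuously and strictly to $\infty$ with $m$. There is therefore a unique $\mu\ge0$ with $r_\mu(\tau)=r$, which we call the *matching order*.

**Proposition 1.**

*(a) Every ray distribution has $\gamma>0$. In particular, $r_m$ is strictly convex and $v_m$ is strictly decreasing in $\tau$.*

*(b) A ray distribution with matching order $\mu$ has $v\ge v_\mu(\tau)$.*

*(c) For $\tau\ge0$, $v_m(\tau)$ is less than $1/2$ and is increasing in $m$.*

Parts (a) and (b) use standard sign-change arguments. At $\tau=0$, part (c) is a classical property of the gamma function (Watson 1959).

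**Proof:** (a) The function $(\log\pi)''$ is nondecreasing. Hence $\log\pi(r+t)-\log\pi(r-t)$ is convex on $[0,r)$, and it vanishes at 0. So there is a $t_0\in[0,r]$ such that $\pi(r+t)-\pi(r-t)$ is nonpositive for $0<t<t_0$ and nonnegative for $t>t_0$. This difference is positive for $t>r$. Since the mean is $r$,

$$\gamma=\int_0^\infty t(t^2-t_0^2)\{\pi(r+t)-\pi(r-t)\}\,dt>0.$$

(b) Let $\pi_\mu$ be the model density. Then $\log(\pi/\pi_\mu)$ is a convex function of $\log s$, so $\{\pi\le\pi_\mu\}$ is an interval, with endpoints $s_1\le s_2$. The two densities have the same mass and mean. If $s_2<\infty$, then

$$v-v_\mu(\tau)=\int(s-s_1)(s-s_2)(\pi-\pi_\mu)\,ds\ge0.$$

If $s_2=\infty$, then $(s-s_1)(\pi-\pi_\mu)$ is nonpositive with integral zero, and $\pi=\pi_\mu$.

(c) At $\tau=0$, (3.3) gives $\gamma=c_m(1-2\theta_m)$. The bound $1/2$ now follows from (a). For $l>m$, put $\Delta=r_l-r_m>0$. By (3.3),

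$$\Delta'=v_m-v_l=(r_m+r_l+\tau)\Delta+m-l,$$

and so

$$\Delta''=(r_m+r_l+\tau)\Delta'+(1-v_m-v_l)\Delta .$$

The last term is positive for $\tau\ge0$. If $\Delta'\ge0$ at some $\tau\ge0$, then $\Delta'>0$ from there on. This is impossible, because $\Delta\to0$ as $\tau\to\infty$. Thus $v_m<v_l$. □

## 4. TWO MOMENT INEQUALITIES

The maximum principle of Section 5 involves the affine function

$$\Lambda(\theta)=(1-2\theta)B-\tau(v-\theta).\tag{4.1}$$

Our first inequality gives its sign.

**Proposition 2.** *The following hold for every ray distribution.*

*(a) If $\tau>0$ and $\theta^*=r/(r+h)$, then $\Lambda(\theta^*)>0$.*

*(b) Let $l\ge0$ satisfy $r+\theta_l\tau=c_l$ and $\theta_l(r+h)\le r$. Then $\Lambda(\theta_l)\ge0$, with strict inequality if $\tau\ne0$.*

**Proof:** (a) Since $1-2\theta^*=\tau/(r+h)$, Equation (3.3) gives $\Lambda(\theta^*)=\tau\gamma/(r+h)>0$.

(b) If $\tau=0$, then $\Lambda(\theta_l)=(1-2\theta_l)B\ge0$. Assume $\tau\ne0$. Let $\mu$ be the matching order and put $w=v_\mu(\tau)\le v$. Convexity gives $r_l(\tau)\ge c_l-\theta_l\tau=r$, so $\mu\le l$. Strict convexity of $r_\mu$ then gives

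$$r+w\tau<c_\mu\le c_l=r+\theta_l\tau.\tag{4.2}$$

If $\tau<0$, it follows that $v\ge w>\theta_l$, and $\Lambda(\theta_l)>0$.

Now let $\tau>0$. Then $w<\theta_\mu\le\theta_l\le\theta^*$. By (a), and because $\Lambda$ is affine, it suffices to show that $\Lambda(w)\ge0$.

The size-biased density $s\pi(s)/r$ is again a ray distribution with tilt $\tau$. Its mean is $r+v/r$, and its variance is $v^+=v+\gamma/r-v^2/r^2$. By (3.3),

$$rv^+=B+r-vh-v^2/r.\tag{4.3}$$

Size-biasing the model of order $\mu$ gives the model of order $\mu+1$. Hence

$$r_{\mu+1}(\tau)=r+w/r,\qquad r\,v_{\mu+1}(\tau)=r-wh-w^2/r.\tag{4.4}$$

Since $v\ge w$, the matching order of $s\pi(s)/r$ is at least $\mu+1$. Proposition 1(b) and (c) give $v^+\ge v_{\mu+1}(\tau)$. Comparing (4.3) with (4.4), we get $B\ge(v-w)(h+2w/r)$. With $a=w/r$, this yields

$$\Lambda(w)\ge(v-w)\{r(1-2ah)+2a(1-2ar)\}.\tag{4.5}$$

Put $x=a\tau$. The function $v_\mu/r_\mu=r_{\mu+1}-r_\mu$ decreases on $[0,\infty)$ by Proposition 1(c). Together with (4.2), this gives $a\le\theta_\mu/c_\mu\le\theta^*/(r+w\tau)$, that is, $a(r+h)\le1/(1+x)$. Therefore

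$$1-2ah=1-a(r+h)-x\ge-\frac{x^2}{1+x},\qquad 1-2ar=1-a(r+h)+x\ge\frac{2x}{1+x}.$$

The expression in braces in (4.5) is thus at least $ax(4-r\tau)/(1+x)$.

It remains to bound $r\tau$. Applying (4.3) to the model of order $\mu$ with tilt zero gives $1-\theta_\mu-\theta_\mu^2/c_\mu^2=\theta_{\mu+1}<1/2$. Hence $c_\mu^2(1-2\theta_\mu)<2\theta_\mu^2$. Since $\theta_\mu(2r+\tau)\le r$ and $r\le c_\mu$,

$$r\tau\le c_\mu^2(1-2\theta_\mu)/\theta_\mu<2\theta_\mu<1.$$

So $\Lambda(w)\ge0$. □

The second inequality shows that the self-consistency equation is concave in the variables $k_i$.

**Proposition 3.** *Consider a ray distribution (3.2) with $m$ an integer. If $\psi=\sum_i\xi_if_i-\eta s$ is uncorrelated with $s$, then*

$$\operatorname{cov}(s,\psi^2)\le\sum_i\xi_i^2\operatorname{cov}(s,f_i^2).$$

**Proof:** We may assume $m=0$. Indeed, each factor $s$ is the limit of $(1+ks)/k$ as $k\to\infty$. We give these extra factors the coefficient $\xi=0$, adjust $\eta$ to keep $\psi$ uncorrelated with $s$, and pass to the limit.

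Let $\bar f_i$ and $Q$ be the residuals of $f_i$ and $s^2$ after least squares regression on $1$ and $s$ in $L^2(\pi)$. The regression slope of $f_i$ is $T_i=\operatorname{cov}(s,f_i)/v>0$. Indices with $k_i=0$ have $\bar f_i=0$ and will be omitted, which can only lower the right side of the claim. We have $\psi-\mathcal E\psi=\sum\xi_i\bar f_i$. Adding a constant to $\psi$ does not change $\operatorname{cov}(s,\psi^2)$, so

$$\operatorname{cov}(s,\psi^2)\le\mathcal E[s(\psi-\mathcal E\psi)^2]=\sum_{i,j}\sigma_{ij}\xi_i\xi_j,\qquad\sigma_{ij}=\mathcal E[s\bar f_i\bar f_j].\tag{4.6}$$

On the span of $Q$ and the $\bar f_i$, let $J$ be multiplication by $s$ followed by orthogonal projection onto that span. This operator is symmetric and positive definite. The function $(1+k_is)\bar f_i$ equals $-k_iT_is^2$ plus an affine function, so

$$\bar f_i=-k_iT_i(I+k_iJ)^{-1}Q.$$

Diagonalizing $J$ shows that

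$$\sigma_{ij}\ge0,\qquad\mathcal E[s^2\bar f_j]=\mathcal E[Q\bar f_j]\le0,\qquad\mathcal E[sQ\bar f_j]\le0.\tag{4.7}$$

Put $a_i=k_i(1+rk_i)$. Then $a_if_i=rk_i+(s-r)k_i/(1+k_is)$, so $\sum a_if_i$ equals $(s-r)\pi'/\pi+s^2$ plus an affine function. Since $\int(s-r)^2\pi'\,ds=-r^2\pi(0)$, taking residuals gives

$$\sum_ia_i\bar f_i=(s-r)\frac{\pi'}{\pi}+\frac{r^2\pi(0)}{v}\,s+Q+\text{constant}.$$

Multiply by $s\bar f_j$ and take expectations. We use (4.7), integration by parts, and the orthogonality of $\bar f_j$ to affine functions to get

$$\sum_ia_i\sigma_{ij}\le\int s(s-r)\bar f_j\,\pi'\,ds=-\operatorname{cov}(s,s\bar f_j')=k_j\operatorname{cov}(s,f_j^2).$$

The last step uses $s\bar f_j'=f_j-T_js-k_jf_j^2$.

We finish as in Schur's test. Since $\sigma_{ij}\ge0$ and $2\xi_i\xi_j\le\xi_j^2a_i/a_j+\xi_i^2a_j/a_i$, the sum in (4.6) is at most $\sum_j\xi_j^2(k_j/a_j)\operatorname{cov}(s,f_j^2)$. Finally, $k_j\le a_j$. □

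**Proposition 4.** *Consider two ray distributions with the same mean, each having $m=0$ and $n$ factors. Let the first have parameters $k_1,\dots,k_n$ and tilt $\tau$. Let the second have tilt $\tilde\tau$, and let its parameters be the eigenvalues of a positive semidefinite matrix $H$. Then, with moments taken under the first distribution,*

$$v(\tilde\tau-\tau)\le\sum_i\operatorname{cov}(s,f_i)(H_{ii}-k_i).$$

**Proof:** Fix the mean $r$. For $\mathbf k\in[0,\infty)^n$, the equation

$$\int_0^\infty(s-r)\prod_i(1+k_is)\,e^{-Ts-s^2/2}\,ds=0$$

defines a smooth symmetric function $T(\mathbf k)$. Differentiate along a line with direction $(\xi_i)$, and put $\psi=\sum\xi_if_i-\dot Ts$. The first derivative gives $\operatorname{cov}(s,\psi)=0$, so $\partial T/\partial k_i=\operatorname{cov}(s,f_i)/v$. The second derivative gives

$$v\ddot T=\operatorname{cov}(s,\psi^2)-\sum\xi_i^2\operatorname{cov}(s,f_i^2)\le0.$$

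Thus $T$ is concave. The diagonal of $H$ is a convex combination of permutations of its vector of eigenvalues, so $\tilde\tau\le T(H_{11},\dots,H_{nn})$. Bounding $T$ by its tangent plane at $\mathbf k$ proves the claim. □

## 5. A MAXIMUM PRINCIPLE

In this section $S$ is a compact self-consistent convex surface. At a given point, choose an orthonormal basis $\mathbf e_i$ of principal directions. Subscripts on functions on $S$ denote covariant derivatives in this basis, and $\nabla A_{ij}$ denotes components of the covariant derivative of $A$. By the Codazzi equations, $\nabla_lA_{ij}$ is symmetric in its three indices.

Expectations are taken under (3.1), with $t=s-r$, so that $\mathcal Et=0$. Define

$$R_i=\frac{t}{1+\kappa_it},\qquad d_i=\mathcal E[tR_i],\qquad b=r\pi(0),\qquad\mathbf P=\mathbf y-h\mathbf N.$$

The density contains the factor $1+\kappa_it$, so by compactness the $d_i$ lie between two positive constants. We shall need three identities:

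$$\sum d_i\kappa_i^2=1-v-b,\qquad\sum d_i\kappa_i\omega_i=B,\qquad f_i=\omega_i^2R_i+r\omega_i\quad(\omega_i>0).\tag{5.1}$$

The first follows from $\int t\pi'\,ds=b-1$ and $\pi'/\pi=\sum(\kappa_i-\kappa_i^2R_i)-\tau-s$. It shows that $0\le b\le1$. The second follows from $g=\sum(r\kappa_i+\kappa_i\omega_iR_i)$. The third is direct algebra.

Consider the elliptic operator

$$Lu=\sum_id_iu_{ii}-v\,\mathbf P\cdot\nabla u.$$

**Proposition 5.** *Let $0<\theta<1$. Suppose $u\in C^2(S)$ satisfies $u\le r+\theta\tau$ on $S$, with equality at $\mathbf y_0$. Suppose also that, for some $C_0\ge0$,*

$$u(\tilde{\mathbf y})\ge u(\mathbf y_0)+\nabla u(\mathbf y_0)\cdot(\tilde{\mathbf y}-\mathbf y_0)-C_0\|\tilde{\mathbf y}-\mathbf y_0\|^2\quad\text{for all }\tilde{\mathbf y}\in S.\tag{5.2}$$

*Then $Lu+\Lambda(\theta)\le2r^2C_0$ at $\mathbf y_0$. In particular, $\Lambda(\theta)\le0$ at every point where $r+\theta\tau$ attains its minimum.*

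**Proof:** The last assertion is the case of constant $u$. In general, put $\phi=(u-\theta h)/(1-\theta)$. Then $\phi\le r$ with equality at $\mathbf y_0$, and $\phi>0$ near $\mathbf y_0$. By self-consistency, the $C^2$ function

$$F=\int_{-\phi}^\infty t\det(\mathbf I+tA)\,e^{-ht-t^2/2}\,dt$$

vanishes at $\mathbf y_0$. It is nonnegative nearby, because the omitted integral over $(-r,-\phi)$ is nonpositive. All calculations below are at $\mathbf y_0$. From $\nabla F=0$,

$$\sum_id_i\nabla A_{ii}=v\nabla h+b\nabla\phi.\tag{5.3}$$

Differentiating $h=\mathbf y\cdot\mathbf N$ gives

$$\nabla h=A\mathbf P,\qquad h_{ii}=\mathbf P\cdot\nabla A_{ii}+\kappa_i\omega_i-\tau\kappa_i^2.\tag{5.4}$$

By (5.1) and (5.3), $Lh=B-\tau(1-v)+b(\tau+\mathbf P\cdot\nabla\phi)$. Since $u=(1-\theta)\phi+\theta h$,

$$Lu+\Lambda(\theta)=(1-\theta)(L\phi+B-v\tau)+\theta b(\tau+\mathbf P\cdot\nabla\phi).\tag{5.5}$$

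*Case 1: every $\omega_i>0$.* The inscribed ball touches $S$ at a second point $\tilde{\mathbf y}_0$, with outward normal $\mathbf M$. A larger ball tangent at $\tilde{\mathbf y}_0$ would contain $\mathbf y_0$ in its interior, so the inscribed radius at $\tilde{\mathbf y}_0$ is also $r$. Mark other quantities at $\tilde{\mathbf y}_0$ with a tilde, and put

$$\delta=1-\mathbf M\cdot\mathbf N>0,\qquad M_i=\mathbf M\cdot\mathbf e_i,\qquad\eta=\tilde\tau-\tau .$$

The center of the ball is $\mathbf P+\tau\mathbf N$, so $\eta=\mathbf P\cdot\mathbf M-\tau\delta$.

Let $\mathbf z(\mathbf y)=\mathbf y-\phi\mathbf N$. The function

$$G(\mathbf y,\tilde{\mathbf y})=\tfrac12\|\tilde{\mathbf y}-\mathbf z(\mathbf y)\|^2-\tfrac12\phi(\mathbf y)^2$$

on $S\times S$ has a local minimum, equal to zero, at $(\mathbf y_0,\tilde{\mathbf y}_0)$. We have

$$\mathbf z_i=\omega_i\mathbf e_i-\phi_i\mathbf N,\qquad\mathbf z_{ii}=-(\phi_{ii}+\kappa_i\omega_i)\mathbf N-2\kappa_i\phi_i\mathbf e_i-r\nabla A_{ii}.$$

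The condition $G_i=0$ reads $\omega_iM_i=-\delta\phi_i$. In particular $\phi_iM_i\le0$. With (5.4), it also gives

$$r\mathbf M\cdot\nabla h=\sum_i(1-\omega_i)M_i\,\mathbf P\cdot\mathbf e_i=\eta+\delta(\tau+\mathbf P\cdot\nabla\phi).\tag{5.6}$$

Differentiating twice in $\mathbf y$,

$$G_{ii}=\omega_i-r\delta(\phi_{ii}+\kappa_i\omega_i)+2r\kappa_i\phi_iM_i+r^2\mathbf M\cdot\nabla A_{ii}.\tag{5.7}$$

The reflection exchanging $\mathbf N$ and $\mathbf M$ carries the $\mathbf e_i$ to the orthonormal tangent basis $\tilde{\mathbf e}_i=\mathbf e_i+M_i(\mathbf N-\mathbf M)/\delta$ at $\tilde{\mathbf y}_0$. In these terms $\mathbf z_i=\omega_i(\tilde{\mathbf e}_i+M_i\mathbf M/\delta)$. So the mixed block of the Hessian of $G$ is $-\operatorname{diag}(\omega_i)$, while the block in $\tilde{\mathbf y}$ is $\mathbf I-r\tilde A$.

The Hessian is positive semidefinite and its mixed block is nonsingular. Hence $\mathbf I-r\tilde A$ is nonsingular. Put $H=\tilde A(\mathbf I-r\tilde A)^{-1}$, whose eigenvalues are the parameters of the ray distribution at $\tilde{\mathbf y}_0$. Taking the Schur complement,

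$$G_{ii}\ge\omega_i^2[(\mathbf I-r\tilde A)^{-1}]_{ii}=\omega_i^2(1+rH_{ii})=\omega_i+r\omega_i^2(H_{ii}-k_i).$$

Combining this with (5.7) and $\kappa_i\phi_iM_i\le0$, we obtain

$$\omega_i^2(H_{ii}-k_i)\le-\delta(\phi_{ii}+\kappa_i\omega_i)+r\mathbf M\cdot\nabla A_{ii}.$$

Multiply by $d_i$ and sum. By (5.1), $d_i\omega_i^2=\operatorname{cov}(s,f_i)$. The ray distributions at both points have mean $r$, so Proposition 4 and (5.3) give

$$v\eta\le-\delta\Big(\sum d_i\phi_{ii}+B\Big)+r\mathbf M\cdot(v\nabla h+b\nabla\phi).$$

By (5.6), this says that $L\phi+B-v\tau\le br\,\mathbf M\cdot\nabla\phi/\delta$. Substituting in (5.5) and using (5.6) again,

$$Lu+\Lambda(\theta)\le\frac b\delta\,(r\mathbf M\cdot\nabla u-\theta\eta).$$

Now $\theta\eta\ge u(\tilde{\mathbf y}_0)-u(\mathbf y_0)$, and $\tilde{\mathbf y}_0-\mathbf y_0=r(\mathbf M-\mathbf N)$ has squared length $2r^2\delta$. By (5.2), the right side is at most $2br^2C_0\le2r^2C_0$.

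*Case 2: $\omega_1=0$.* Here $b=0$, so by (5.5) it suffices to prove $L\phi+B-v\tau\le0$. Let $I_0=\{i:\omega_i=0\}$, and let $I_1$ contain the remaining indices. Extend the basis by parallel transport along geodesics from $\mathbf y_0$. A dot denotes differentiation along the geodesic with initial velocity $\mathbf e_1$.

Along this geodesic, half the squared distance to the fixed center of the inscribed ball is smallest at $\mathbf y_0$. Its second derivative there is $\omega_1=0$, and its third is $-r\dot A_{11}$. Hence $\dot A_{11}=0$.

The tensor $\Omega=\mathbf I-\phi A$ is positive semidefinite near $\mathbf y_0$, so $\nabla\Omega_{ij}=0$ for $i,j\in I_0$. In particular $\nabla\phi=-r^2\nabla A_{11}$. It follows that

$$\phi_i=-r^2\dot A_{1i},\qquad\dot\phi=0,\qquad\dot A_{ij}=0\quad(i,j\in I_0).\tag{5.8}$$

Move a distance $\varepsilon$ along the geodesic in direction $\mathbf e_i$, and evaluate the form $\Omega$ on the vector $\mathbf e_1-\varepsilon\sum_{j\in I_1}(\nabla_i\Omega_{1j}/\omega_j)\mathbf e_j$. Nonnegativity of the term in $\varepsilon^2$ gives

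$$\nabla_i\nabla_i\Omega_{11}\ge2\sum_{j\in I_1}(\nabla_i\Omega_{1j})^2/\omega_j .$$

Here $\nabla_i\Omega_{1j}=-r\dot A_{ij}$, and the left side equals $-\phi_{ii}/r+2r^2\dot A_{1i}^2-r\nabla_i\nabla_iA_{11}$. The Gauss and Codazzi equations give the commutation identity (Simons' identity)

$$\ddot A_{ii}=\nabla_i\nabla_iA_{11}+\kappa_1\kappa_i(\kappa_i-\kappa_1).$$

Since $\kappa_1=1/r$, we conclude that

$$\ddot A_{ii}\le-\frac{\phi_{ii}+\kappa_i\omega_i}{r^2}+2r\dot A_{1i}^2-2r\sum_{j\in I_1}\frac{\dot A_{ij}^2}{\omega_j}.\tag{5.9}$$

Next we use $\dot F=0$ and $\ddot F\ge0$. The lower limit of integration contributes nothing, because $\dot\phi=0$ and the integrand vanishes there. With $\chi=\sum_iR_i\dot A_{ii}-t\dot h$, we get $\mathcal E[t\chi]=0$ and

$$0\le\sum_id_i\ddot A_{ii}-v\ddot h+\mathcal E[t\chi^2]-\sum_{i,j}\dot A_{ij}^2\,\mathcal E[tR_iR_j].$$

Terms with both indices in $I_0$ are absent by (5.8). By (5.4), $\ddot h=-(\mathbf P\cdot\nabla\phi+\tau)/r^2$. Inserting (5.9) yields

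$$\frac{L\phi+B-v\tau}{r^2}\le\mathcal E[t\chi^2]-\sum_{i,j}\dot A_{ij}^2\,\mathcal E[tR_iR_j]+2r\sum_id_i\dot A_{1i}^2-2r\sum_i\sum_{j\in I_1}\frac{d_i\dot A_{ij}^2}{\omega_j}.\tag{5.10}$$

If $i\in I_0$ and $j\in I_1$, then $R_iR_j=r(R_j-R_i)/\omega_j$. The total coefficient of $\dot A_{ij}^2=\dot A_{ji}^2$ in (5.10) is therefore $-2rd_j/\omega_j$, plus $2rd_j$ if $i=1$. This is nonpositive, since $\omega_j\le1$.

If $i,j\in I_1$, then (5.1) gives

$$\mathcal E[tR_iR_j]+\frac{rd_i}{\omega_j}+\frac{rd_j}{\omega_i}=\frac{\operatorname{cov}(s,f_if_j)}{\omega_i^2\omega_j^2}\ge0.$$

We may thus discard all off-diagonal terms. The right side of (5.10) is then at most

$$\mathcal E[t\chi^2]-\sum_{i\in I_1}\xi_i^2\operatorname{cov}(s,f_i^2),\qquad\xi_i=\dot A_{ii}/\omega_i^2.$$

Up to an additive constant, $\chi=\sum_{i\in I_1}\xi_if_i-\dot hs$, and $\chi$ is uncorrelated with $s$. The last display is nonpositive by Proposition 3. □

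## 6. PROOF OF THE CLASSIFICATION

### 6.1 COMPACT SURFACES

Let $S$ be a compact self-consistent convex surface. We show in four steps that $h$ is constant.

*Step 1. If $0<\theta<1/2$, then $\theta(r+h)<r$ at every minimum point of $r+\theta\tau$.*

The function

$$U(\mathbf y,\lambda)=\lambda(1-\theta)r+\theta h/\lambda$$

attains its minimum on $S\times[1,\infty)$, and $U(\cdot,1)=r+\theta\tau$. Let $(\mathbf y,\lambda)$ be any minimizer, and suppose that $(1-\theta)r\le\theta h$ at $\mathbf y$. Then $\tau>0$ and $\lambda^2=\theta h/\{(1-\theta)r\}$ there. Consequently $U(\cdot,\lambda)$ is a positive multiple of $r+\theta^*\tau$, where $\theta^*$ is the value of $r/(r+h)$ at $\mathbf y$. Proposition 5 gives $\Lambda(\theta^*)\le0$ at $\mathbf y$, contrary to Proposition 2(a).

So every minimizer has $(1-\theta)r>\theta h$, and hence $\lambda=1$. Every minimum point of $r+\theta\tau$ therefore gives a minimizer of $U$, and the claim follows.

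*Step 2. There is an $l\ge0$ such that $V=r+\theta_l\tau-c_l$ has minimum zero. On the set $Z=\{V=0\}$ we have $\tau=0$.*

The quantity $\min_S(r+\theta_l\tau)-c_l$ is continuous in $l$ and tends to $-\infty$ as $l\to\infty$. It is nonnegative at $l=0$, since $r\ge r_0(\tau)\ge c_0-\theta_0\tau$. Choose $l$ at which it vanishes. On $Z$, Proposition 5 gives $\Lambda(\theta_l)\le0$. By Step 1, Proposition 2(b) applies there and forces $\tau=0$. Thus $r=h=c_l$ on $Z$.

*Step 3. Near $Z$, $\Lambda(\theta_l)\ge-C_1V$ for a constant $C_1$.*

Put $\Phi(\nu,\tau)=c_\nu-\theta_\nu\tau$, so that $r=\Phi(l,\tau)+V$. At $(l,0)$, the derivative $\partial\Phi/\partial\nu$ is the covariance of $s$ and $\log s$ under the model, which is positive. Hence, at each point sufficiently near $Z$, there is a $\nu$ with $r=\Phi(\nu,\tau)$ and $0\le\nu-l=O(V)$, uniformly.

Since $\theta_l<1/2$ and $r=h$ on $Z$, we also have $\theta_\nu(r+h)\le r$ near $Z$. Proposition 2(b) gives $\Lambda(\theta_\nu)\ge0$. The slope of $\Lambda$ is bounded on $S$, and $\theta_\nu-\theta_l=O(V)$. This proves the claim.

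*Step 4. $Z=S$.*

We use Hopf's barrier argument. Suppose $Z\ne S$. Since $S$ is connected, there is an $\mathbf x\in S$ whose Euclidean distance $D$ from $Z$ satisfies $0<D<\min_Sr$. Put

$$\rho(\mathbf y)=D^2-\|\mathbf y-\mathbf x\|^2 .$$

Then $\rho\le0$ on $Z$, with equality on a nonempty compact set $Z_*$. On $Z_*$ we have $\nabla\rho\ne0$, because a chord of $S$ that is normal at $\mathbf y$ has length at least $2r(\mathbf y)$.

The normal component of $\tilde{\mathbf y}-\mathbf y$ is at most $\|\tilde{\mathbf y}-\mathbf y\|^2/(2r)$ in absolute value. So $\rho$ satisfies (5.2) at every point with a single constant $C_2$. For $\alpha>0$, convexity of the exponential shows that $e^{\alpha\rho}$ satisfies (5.2) at $\mathbf y$ with constant $\alpha e^{\alpha\rho(\mathbf y)}C_2$.

Fix $\alpha$. For $\varepsilon>0$, let $\mathbf y_\varepsilon$ minimize $V-\varepsilon e^{\alpha\rho}$. Comparison with a point of $Z_*$ gives

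$$0\le V(\mathbf y_\varepsilon)\le\varepsilon\{e^{\alpha\rho(\mathbf y_\varepsilon)}-1\}.$$

Hence every limit point of $\mathbf y_\varepsilon$ as $\varepsilon\to0$ lies in $Z_*$, and $V(\mathbf y_\varepsilon)=o(\varepsilon)$. Apply Proposition 5 at $\mathbf y_\varepsilon$ with $u=\varepsilon e^{\alpha\rho}+\text{constant}$. By Step 3,

$$\varepsilon\alpha e^{\alpha\rho}\Big(\alpha\sum_id_i\rho_i^2+L\rho-2r^2C_2\Big)\le C_1V(\mathbf y_\varepsilon)=o(\varepsilon).$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain

$$\alpha\,\Big(\inf_{S,\,i}d_i\Big)\min_{Z_*}\|\nabla\rho\|^2\le\sup_S\,(|L\rho|+2r^2C_2).$$

This is false for large $\alpha$. Therefore $Z=S$.

Now $h=c_l$ on all of $S$. The support function of $K$ is constant, so $K$ is a ball centered at the origin. By (1.1), its radius is $\mathcal E\|\mathbf X\|=c_{p-1}$.

### 6.2 UNBOUNDED SURFACES

A self-consistent hyperplane contains $\mathcal E\mathbf Y=\mathcal E\mathbf X=\mathbf 0$. Let $S$ be any other self-consistent convex surface, and write $\mathbf X=\mathbf Y+t\mathbf N(\mathbf Y)$. The signed distance $t$ is a Lipschitz function of $\mathbf X$ with gradient $\mathbf N(\mathbf Y)$ almost everywhere. Gaussian integration by parts and $\mathcal E[t|\mathbf Y]=0$ give $\mathcal E\mathbf N=\mathcal E[t\mathbf X]=\mathcal E[t^2\mathbf N]$. That is,

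$$\mathcal E[\{1-v(\mathbf Y)\}\mathbf N(\mathbf Y)]=\mathbf 0.\tag{6.1}$$

The first identity in (5.1) does not require compactness. It shows that $v<1$ almost everywhere, since $b>0$ when all the $\kappa_i$ vanish.

If $K$ is unbounded, it contains a ray with some direction $\mathbf e$, and then $\mathbf N\cdot\mathbf e\le0$ on $S$. The projection $\mathbf Y$ has a positive density on $S$, so (6.1) forces $\mathbf N\cdot\mathbf e=0$ everywhere. As $K$ is the intersection of its supporting half-spaces, $K=K'\times\Re\mathbf e$ with $K'\subset\mathbf e^\perp$. By independence, $\partial K'$ is self-consistent for the standard normal distribution on $\mathbf e^\perp$.

Repeating this reduction leaves a compact convex factor in some dimension $q\ge1$. If $q\ge2$, Section 6.1 shows that it is the centered ball of radius $c_{q-1}$. If $q=1$, it is an interval $[z-r,z+r]$, and self-consistency of the endpoints says that $r_0(z)=r=r_0(-z)$. Since $r_0$ is strictly decreasing, $z=0$ and $r=c_0$. This completes the proof of Theorem 1. □

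## 7. DISCUSSION

For the spherical normal distribution, a compact convex $C^4$ limit of the self-consistency algorithm does not depend on the initial set. For the $t$ distribution of Example 1, it does. We have not claimed that the algorithm converges. Indeed, the saddle point property found by Duchamp and Stuetzle (1996) suggests that convergence to a smooth loop is exceptional.

Three questions remain. The first is whether the $C^4$ assumption can be removed. It is weaker than the infinite differentiability in the HS definition, but our proof needs two derivatives of the curvature. The second is to describe the nonconvex self-consistent surfaces, whose domains of attraction can end on both sides. The third concerns nonspherical normal distributions, such as the one used by Tarpey (1999). There the distribution along a ray depends on the orientation and tangential position of the ray as well as on $\tau$ and the curvatures, and our argument does not decide uniqueness.
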